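# Current-Scheduled Inversion for Global Output-Feedback 3D Tracking of Feasible Trajectories by Underactuated Non-Minimum-Phase AUVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an output-feedback tracking law for a 5-DOF underactuated AUV with non-minimum-phase fin coupling in an unknown bounded current. The model is known and satisfies monotonicity and growth conditions that hold for the standard torpedo hull. The reference must be realisable in forward motion for every constant current in a ball slightly larger than the admissible one, with Lipschitz dependence on the current. For a small position gain and unconstrained inputs, the tracking, estimation and internal errors of the nonlinear closed loop then converge exponentially from every initial state of the model. They tend to zero under a constant current, and to a ball of proportional size under small current rate, disturbance and position noise. This strengthens a recent local practical-boundedness theorem, and needs no persistent excitation, LPV embedding or a priori state bound. For the standard hull, the reference condition is proved for all sufficiently slowly accelerating references in an explicit range of speeds and slopes. For these references, finite preview costs an exponentially small error, and a lower bound identifies the best exponent near forward cruise.

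## 1. Introduction

### 1.1 Motivation

A torpedo-type AUV steers with stern fins, which push the hull away from the intended turn while rotating it. Its position output therefore has unstable zero dynamics. The hydrodynamic forces depend on the velocity through the water, which is not measured and cannot be read off from the position when the current is unknown. A tracking theorem for this vehicle has to cover the position error, the estimates and the unactuated motion together.

### 1.2 Present study

The closest result is Theorem 3 of Sabouri [1], which builds on the geometric design of Li [2]. It gives local practical ultimate boundedness on an embedded LPV model. Its hypotheses include:

- a uniformly positive definite Gramian of the angular rates;
- confinement of the trajectory to a compact set;
- an embedding margin;
- a small-gain lower bound on the observer rate;
- absence of saturation.

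The Gramian is singular whenever $(q,r)$ keeps a fixed direction, as on straight legs and in steady turns. The ultimate bound contains differentiator and embedding terms that persist without disturbances.

Other work treats different outputs or sensors. Aguiar and Hespanha [3] obtain global convergence to a small tube by state feedback. Matouš et al. [4] handle 3D motion in a current by controlling a point ahead of the vehicle's origin, and give conditions for bounded rotational dynamics. Exact global results exist for planar vessels under state feedback [5, 6], most recently the docking design of Krstić and Pettersen [7]. Li's recent extension [8] is also planar. Model-based output feedback for slender AUVs is studied in [9]. To our knowledge, none of these gives global exact tracking of the non-minimum-phase 3D position when both the current and the linear velocity are unmeasured.

### 1.3 Objectives and contributions

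The design starts from a family of motions that follow the reference, one for each constant current $b$. If the vehicle flies the motion for $b$ in the true current $c$, its position error drifts at exactly $c-b$. We therefore use the index $b$ as the control input of the position loop.

First, for every reference admitting such a family, we prove a global exponential estimate on the nonlinear plant (Theorem 1). It requires the hull conditions of Assumption 2, small perturbations, a small position gain and unconstrained inputs. The observer and inner-loop gains are arbitrary.

Second, for the standard hull we construct the family for slowly accelerating cruise references, using any preview $T\in[0,\infty]$ (Theorem 2). If the cruise inputs are admissible and the vehicle can coast safely from its initial state, a start-up phase keeps the inputs within their limits for all time (Corollary 2).

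Finally, we show that the exponentially small preview error is unavoidable for controllers that keep the standard hull near forward cruise with bounded inputs (Theorem 3).

**Table 1.** Origin of the ingredients.

| Adapted | Developed here |
|---|---|
| Pivot-point coordinates [6, 7] | Position feedback through the current index |
| Model-based and contracting observers [9, 10], current observer [11] | Global closed-loop estimate without excitation |
| Nonlinear damping [12], low-gain regulation [13] | Start-up within actuator limits |
| Stable and preview-based inversion [14, 15], dichotomies [16] | Inverse families for the 3D hull, Lipschitz in the current |
| Linear preview limitations [17] | Lower bound on the nonlinear hull |

### 1.4 Paper organisation

Section 2 sets up the model and Section 3 states the results. Section 4 describes the implementation, Section 5 discusses scope, and Section 6 concludes. The longer proofs are in Appendix A.

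## 2. System Description and Problem Formulation

### 2.1 5-DOF underactuated AUV model

Let $p\in\mathbb R^3$ be the position, $\theta\in(-\pi/2,\pi/2)$ the pitch and $\psi\in\mathbb R$ the unwrapped heading. The word "global" refers to this state space. Let $\mathbf v=(u,v,w)$ be the water-relative body velocity, and put $\omega=(q,r)$, $\nu=(\mathbf v,\omega)$ and $R=R_z(\psi)R_y(\theta)$. With navigation-frame current $c$, the model is

$$
\begin{aligned}
&\dot p=R\mathbf v+c,\qquad \dot\theta=q,\qquad \dot\psi=r\sec\theta,\\
&\dot{\mathbf v}=f_1(\mathbf v,\omega,\theta)+G_1\tau+d_1,\qquad
\dot\omega=f_2(\mathbf v,\omega,\theta)+G_2\tau+d_2,
\end{aligned}\tag{1}
$$

where $G_1\tau=(g_u\tau_u,\epsilon_r\tau_r,\epsilon_q\tau_q)$, $G_2\tau=(g_q\tau_q,g_r\tau_r)$ and $g_u,g_q,g_r>0$. The first component of $f_1$ is denoted $f_u$. For $x=(\theta,\psi,\nu)$ and $d=0$, we abbreviate the attitude and velocity equations as $\dot x=F(x)+B\tau$.

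This is the relative-velocity form of [18], also used in the Stage-2 observer of [1]. Equation (1) of [1] prints the ground acceleration on the left instead, and we do not treat that variant.

**Assumption 1 (Current and measurement).** The current is Lipschitz in time and $|c|\le\bar c$, with $\bar c$ known. The measured signals are $\theta,\psi,q,r$ and $y=p+n$. The signals $d$ and $n$ are measurable and bounded.

### 2.2 Pivot-point reduction

Put $\ell_r=-\epsilon_r/g_r$, $\ell_q=\epsilon_q/g_q$ and $\varpi=(v+\ell_rr,\ w-\ell_qq)$. The input cancels from the derivative of $\varpi$, leaving

$$\dot\varpi=h(\varpi,u,\omega,\theta)+O(|d|).$$

**Assumption 2 (Hull).** The functions $f_1,f_2$ are known and locally Lipschitz on $\mathbb R^6$. There are $P\succ0$ and $\lambda_0,\mu_0>0$ such that, for all common values of the suppressed arguments:

- (H1) $(\mathbf v-\mathbf v')^\top P\,[f_1(\mathbf v)-f_1(\mathbf v')]\le-\lambda_0|\mathbf v-\mathbf v'|^2$;
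- (H2) $(\varpi-\varpi')^\top[h(\varpi)-h(\varpi')]\le(-\lambda_0+\mu_0\max\{-u,0\})\,|\varpi-\varpi'|^2$;
- (H3) $|f_2(\mathbf v)-f_2(\mathbf v')|\le\mu_0(1+|\mathbf v|+|\mathbf v'|+|\omega|)\,|\mathbf v-\mathbf v'|$.

The **standard hull** is the neutrally buoyant vehicle with diagonal inertia and damping:

$$
f_1=\begin{bmatrix}\frac{m_v}{m_u}vr-\frac{m_w}{m_u}wq-D_u(u)\\ -\frac{m_u}{m_v}ur-D_v(v)\\ \frac{m_u}{m_w}uq-D_w(w)\end{bmatrix},\qquad
f_2=\begin{bmatrix}\mu_quw-D_q(q)-\gamma\sin\theta\\ -\mu_ruv-D_r(r)\end{bmatrix}.
$$

Here $D_i(s)=\lambda_is+\lambda_i's|s|$ with $\lambda_i>0$ and $\lambda_i'\ge0$. The inertias and $\gamma$ are positive, $\mu_q=(m_w-m_u)/I_q\ge0$ and $\mu_r=(m_v-m_u)/I_r\ge0$. The fins are astern, so $\epsilon_q>0>\epsilon_r$ as in [1], and $\ell_q,\ell_r>0$.

Every such hull satisfies Assumption 2. With $P=\operatorname{diag}(m_u^2,m_v^2,m_w^2)$ the Coriolis terms cancel in (H1). Condition (H3) holds because $f_2$ is quadratic in $\mathbf v$. Finally,

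$$
\begin{aligned}
h_1&=-\tfrac{m_u}{m_v}ur-D_v(v)-\ell_r\mu_ruv-\ell_rD_r(r),\\
h_2&=\tfrac{m_u}{m_w}uq-D_w(w)-\ell_q\mu_quw+\ell_qD_q(q)+\ell_q\gamma\sin\theta .
\end{aligned}\tag{2}
$$

Thus $\partial_\varpi h=-\operatorname{diag}(D_v'+\ell_r\mu_ru,\ D_w'+\ell_q\mu_qu)$, which gives (H2).

### 2.3 Inverse families

Fix any margin $\bar s>0$ and let $\mathcal B=\{b\in\mathbb R^3:|b|\le\bar c+\bar s\}$.

**Definition 1.** An *inverse family* for a reference $p_d$, with bound $L$ and defect $\Delta$, is a continuous map $(t,b)\mapsto(x^*,\tau^*)$ on $[0,\infty)\times\mathcal B$ such that:

- (I1) $R(\theta^*,\psi^*)\mathbf v^*+b=\dot p_d(t)$;
- (I2) $u^*\ge0$, $|\theta^*|\le\pi/2-1/L$ and $|\nu^*|+|\tau^*|\le L$;
- (I3) $x^*$ is $L$-Lipschitz, and for each $b$ one has $|\partial_tx^*-F(x^*)-B\tau^*|\le\Delta$ for almost every $t$.

For $\Delta=0$ this says that exact forward tracking is physically possible for each constant current in $\mathcal B$, with uniform bounds and Lipschitz dependence. It imposes no separate bound on curvature.

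### 2.4 Control problem

**Problem 1.** Using the measurements of Assumption 1, drive $p_e=p-p_d$ to zero from every initial state, with bounded velocities and inputs. Under small perturbations, keep the ultimate error proportional to

$$\delta=\sup|d|+\sup|\dot c|+\sup|n|+\Delta .$$

Solutions are understood in the Carathéodory sense, and the claims apply to every maximal solution. The letters $C,\lambda$ denote positive constants that may change from line to line, and $O(\cdot)$ has the corresponding meaning. They may depend on the model and on the fixed design data, including $L$. They never depend on $\delta$, the initial state or the position gain $\kappa$ introduced below.

## 3. Main Results

### 3.1 Joint state–current observer

For any $k_o>0$, let

$$
\dot{\hat{\mathbf v}}=f_1(\hat{\mathbf v},\omega,\theta)+G_1\tau,\qquad
\dot{\hat p}=R\hat{\mathbf v}+\hat c+2k_o(y-\hat p),\qquad
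\dot{\hat c}=k_o^2(y-\hat p).\tag{3}
$$

Write $e_o=(\tilde{\mathbf v},\tilde p,\tilde c)=(\mathbf v-\hat{\mathbf v},\,p-\hat p,\,c-\hat c)$.

**Lemma 1 (Convergence without excitation).** Under Assumptions 1 and 2, there is a positive definite quadratic form $W_o(e_o)$ such that $\dot W_o\le-|e_o|^2+C\delta^2$ along every motion, whatever the input.

*Proof.* By (H1) and Young's inequality, $\frac{d}{dt}\tilde{\mathbf v}^\top P\tilde{\mathbf v}\le-\lambda_0|\tilde{\mathbf v}|^2+C\delta^2$. The pair $(\tilde p,\tilde c)$ obeys a constant linear system with all eigenvalues equal to $-k_o$ and an input of size $O(|\tilde{\mathbf v}|+\delta)$. Add a large multiple of $\tilde{\mathbf v}^\top P\tilde{\mathbf v}$ to a quadratic Lyapunov function of that system. ∎

### 3.2 Current scheduling and control law

Let $\operatorname{sat}_\rho$ be the projection onto the Euclidean ball of radius $\rho$. It is 1-Lipschitz. The scheduling index is

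$$
b=\operatorname{sat}_{\bar c}(\hat c)+s,\qquad
\dot s=-\kappa\Big[s-\operatorname{sat}_{\bar s}\Big(\frac\kappa4(y-p_d)\Big)\Big],\qquad |s(0)|\le\bar s,\tag{4}
$$

and the command is $(x^*,\tau^*)(t,b(t))$.

To keep the pitch away from $\pm\pi/2$, we use the Mercator coordinates

$$\varphi=(\operatorname{artanh}\sin\theta,\ \psi),\qquad \beta=\dot\varphi=\omega\sec\theta .$$

Starred quantities are the same functions of the command. For any $k>0$, put

$$
\begin{gathered}
e_u=\hat u-u^*,\qquad \tilde\varphi=\varphi-\varphi^*,\qquad z=\beta-\beta^*+k\tilde\varphi,\qquad N=\sqrt{1+|\hat{\mathbf v}|^2+|\omega|^2}\,\sec\theta,\\
\Omega^*=\sec\theta^*\,\big[f_2(\mathbf v^*,\omega^*,\theta^*)+G_2\tau^*+q^*\omega^*\tan\theta^*\big].
\end{gathered}
$$

The control law is

$$
\begin{aligned}
g_u\tau_u&=g_u\tau_u^*+f_u(\mathbf v^*,\omega^*,\theta^*)-f_u(\hat{\mathbf v},\omega,\theta)-ke_u,\\
G_2\tau&=-f_2(\hat{\mathbf v},\omega,\theta)-q\omega\tan\theta+\cos\theta\,\big[\Omega^*-k(\beta-\beta^*)-kN^2z\big].
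\end{aligned}\tag{5}
$$

Define the errors

$$e_a=(e_u,\tilde\varphi,z),\qquad \tilde\varpi=\varpi-\varpi^*,\qquad E=(e_o,e_a,\tilde\varpi),\qquad \xi=(p_e,s,E).$$

We have $|\theta-\theta^*|\le|\tilde\varphi|$ and $\omega-\omega^*=\cos\theta\,(\beta-\beta^*)+(\cos\theta-\cos\theta^*)\beta^*$. Hence (I2) gives, globally,

$$
|u-u^*|+|\omega-\omega^*|+|\theta-\theta^*|\le C(|e_o|+|e_a|),\qquad |x-x^*|\le C|E|.\tag{6}
$$

The law (5) is locally Lipschitz and returns $\tau^*$ at $E=0$. So $|\tau-\tau^*|\le C|E|$ when $E$ ranges over a fixed bounded set.

### 3.3 Closed-loop stability

The inner loop is analysed for an arbitrary command.

**Lemma 2 (Inner loop).** Let Assumptions 1 and 2 hold. Apply (3) and (5) with a command that satisfies (I2), has $x^*$ locally Lipschitz, and obeys

$$|\dot x^*-F(x^*)-B\tau^*|\le C(|e_o|+\eta(t)),\qquad \delta\le\eta(t)\le\eta_0 .\tag{7}$$

If $\eta_0$ is small enough, there are $\rho_0>0$, a positive definite quadratic form $W_i(E)$, and nondecreasing functions $M,t_1$ with $t_1=0$ on $[0,\rho_0]$, such that the following holds. If $|E(0)|\le\rho$, then $|E|\le M(\rho)$ as long as the solution exists, and

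$$\dot W_i\le-|E|^2+C\eta^2\qquad\text{for }t\ge t_1(\rho).\tag{8}$$

*Proof.* See Appendix A.

**Theorem 1 (Global exponential tracking).** Let Assumptions 1 and 2 hold, let $p_d$ have an inverse family, and let the inputs be unconstrained. For any $k,k_o>0$ there are $\kappa^*,\delta^*,\lambda,C>0$, depending on the family only through $L$, such that the following hold for $0<\kappa\le\kappa^*$ and $\delta\le\delta^*$.

(a) From every initial state, the solution of (1), (3)–(5) exists for all $t\ge0$. The signals $\nu$ and $\tau$ are bounded, and $\sup|\theta|<\pi/2$.

(b) For a nondecreasing function $\Gamma$, which depends on $\kappa$,

$$|\xi(t)|\le\Gamma(|\xi(0)|)\,|\xi(0)|\,e^{-\lambda\kappa t}+\frac C\kappa\,\delta\qquad(t\ge0).\tag{9}$$

(c) If $|E(0)|\le\rho_0$, then $|\tau-\tau^*|\le C(|E(0)|+\delta+\kappa)$ for all time, however large $p_e(0)$ is.

*Proof.* See Appendix A.

By (6) and (I3), $|x-x^*(t,c)|\le C|\xi|$. Thus, when $\delta=0$, the position, the estimates and the whole internal motion converge exponentially to their ideal values. The size of the current does not enter $\delta$.

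### 3.4 Inverse families for the standard hull

Write a water-relative navigation-frame velocity as

$$V=U(\cos\vartheta\cos\chi,\ \cos\vartheta\sin\chi,\ -\sin\vartheta).$$

A *cruise sector* is a set $\mathcal S=\{V:U_0\le U\le U_1,\ |\vartheta|\le\bar\vartheta\}$ such that, for some $\bar\alpha\in(0,\pi/4]$ with $\bar\alpha+\bar\vartheta<\pi/2$,

$$\lambda_wU_0\cos\bar\alpha+\ell_q\mu_qU_0^2\cos2\bar\alpha>\ell_q\gamma\Big(1+\frac{\sin\bar\vartheta}{\bar\alpha}\Big).\tag{10}$$

For any $\bar\vartheta<\pi/2$, this holds once $U_0$ is large enough.

Imposing $\mathbf v=R^\top V(t)$, with $A=\dot V$, gives $\dot v=(R^\top A)_2-r(u+w\tan\theta)$ and $\dot w=(R^\top A)_3+qu+rv\tan\theta$. The equation $\dot\varpi=h$ then becomes the internal dynamics of $X=(\theta,q,\psi,r)$:

$$
\begin{aligned}
\dot\theta&=q,& \ell_q\dot q&=-h_2+qu+rv\tan\theta+(R^\top A)_3,\\
\dot\psi&=r\sec\theta,& \ell_r\dot r&=h_1+r(u+w\tan\theta)-(R^\top A)_2 .
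\end{aligned}\tag{11}
$$

Conversely, every solution of (11) solves $\dot x=F(x)+B\tau$. The $u,q,r$ rows determine a locally Lipschitz input $\tau(X,V,A)$, and (11) supplies the other rows.

For constant $V\in\mathcal S$, the point $X=(\vartheta+\alpha,0,\chi,0)$ is an equilibrium when

$$\Psi(\alpha):=D_w(U\sin\alpha)+\tfrac12\ell_q\mu_qU^2\sin2\alpha-\ell_q\gamma\sin(\vartheta+\alpha)=0 .$$

By (10), $\Psi'>|\Psi(0)|/\bar\alpha$ on $[-\bar\alpha,\bar\alpha]$, so this interval contains exactly one root, and the root is interior. It defines the *trim* $X_0(V)$, with state $x_0(V)$, input $\tau_0(V)$ and surge speed $u_0>0$. By the implicit function theorem, $X_0$ is $C^{1,1}$ on each local branch of $\chi$.

At the trim $v=q=r=0$, and the linearisation $\mathcal A(V)$ of (11) is block diagonal with blocks

$$
\begin{bmatrix}0&1\\ \Psi'/\ell_q&*\end{bmatrix},\qquad
\begin{bmatrix}0&\sec\theta_0\\ (\lambda_v+\ell_r\mu_ru_0)\,U\cos\vartheta/\ell_r&*\end{bmatrix}.
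$$

Both determinants are negative, so each block has one negative and one positive eigenvalue. Let $\zeta(V)$ be the smaller positive eigenvalue, that is, the slower unstable zero.

For compact $\mathcal K\subset\mathcal S$, let $\mathcal R(\mathcal K,a)$ be the set of $C^2$ references with $|\ddot p_d|\le a$ and $\dot p_d(t)-\mathcal B\subset\mathcal K$ for all $t$.

**Theorem 2 (Inversion with finite preview).** Consider the standard hull and fix $0<\zeta<\min_{\mathcal K}\zeta(V)$. There are $a^*,L,C>0$ such that, for $a\le a^*$ and $T\in[0,\infty]$, every $p_d\in\mathcal R(\mathcal K,a)$ has an inverse family with bound $L$ and

$$\Delta\le Cae^{-\zeta T},\qquad |x^*-x_0(\dot p_d-b)|+|\tau^*-\tau_0(\dot p_d-b)|\le Ca .$$

Its value at time $t$ uses the reference only up to time $t+T$.

*Proof.* See Appendix A.

**Corollary 1.** In this setting, under Assumption 1, let $\kappa\le\kappa^*$ and let $a$, $d$, $\dot c$, $n$ be small enough that $\delta\le\delta^*$. With unconstrained inputs, from every initial state,

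$$\limsup_{t\to\infty}|p_e|\le\frac C\kappa\big(\sup|d|+\sup|\dot c|+\sup|n|+ae^{-\zeta T}\big).\tag{12}$$

This combines Theorems 1 and 2. When $d=n=\dot c=0$, tracking is asymptotically exact with full preview, and on straight lines at constant speed with no preview.

**Corollary 2 (Actuator limits).** In the same setting, let $\mathcal U$ be an open box centred at $0$ that contains $\tau_0(\mathcal S)$. Let $\mathcal X_0$ be a compact set of values $(\theta,\nu)$ from which the motion with $\tau=0$ and $d=0$ keeps $|\theta|<\pi/2$. For sufficiently small $a,\kappa,\delta$, the controller can be preceded by a start-up phase of fixed length so that $\tau(t)\in\mathcal U$ for all $t\ge0$ and (12) holds. This is true for every initial position and heading and every $(\theta,\nu)(0)\in\mathcal X_0$.

*Proof.* See Appendix A.

### 3.5 Necessity of preview

A *controller with preview $T$* is any deterministic rule whose input up to time $t$ depends on the reference only through its restriction to $[0,t+T]$. It may know the full state and the current.

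**Theorem 3 (Lower bound).** Consider the standard hull with $d=n=0$ and constant $c$. Fix $\bar\tau>0$ and $V_d$ with $V=V_d-c\in\mathcal S$. There are $\rho_1,a_1,\varepsilon_1>0$ with the following property. Take any $0<a\le a_1$, finite $T\ge0$, initial state and controller with preview $T$. Then there is a smooth reference with $|\ddot p_d|\le a$ and $|\dot p_d-V_d|\le a$ for which the conditions

$$|p_e|\le\varepsilon_1ae^{-\zeta(V)T},\qquad |x-x_0(V)|\le\rho_1,\qquad |\tau|\le\bar\tau\tag{13}$$

do not hold together for all large $t$. Headings are compared modulo $2\pi$.

*Proof.* See Appendix A.

To compare exponents, suppose that the ball $\mathcal K$ of radius $\bar c+2\bar s$ about $V_d$ lies in $\mathcal S$. For $a\le\bar s$, the references of Theorem 3 belong to $\mathcal R(\mathcal K,a)$. For small $a$, Corollary 1 attains any given exponent below $\min_{\mathcal K}\zeta(V)$. Theorem 3 excludes, near cruise, every exponent above $\min_{|c|\le\bar c}\zeta(V_d-c)$. These two numbers agree in the limit $\bar s\to0$.

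## 4. Implementation Form

The controller has twelve states, $(\hat{\mathbf v},\hat p,\hat c,s)$, and differentiates no measurement. At each instant it:

1. propagates the observer (3);
2. forms $b$ from (4);
3. evaluates the inverse family at $(t,b)$;
4. applies (5).

For the standard hull, the simplest family is $(x_0,\tau_0)(\dot p_d(t)-b)$. Since $F(x_0)+B\tau_0=0$, its defect is $O(a)$. It needs no preview and only the root of the monotone scalar function $\Psi$. The family of Theorem 2 is the limit of the contraction iteration in its proof.

## 5. Discussion and Certificate Scope

**Table 2.** Comparison of the closed-loop theorems.

| | Theorem 3 of [1] | Theorem 1 |
|---|---|---|
| Certified system | embedded LPV model | nonlinear model (1) |
| Initial states | local sublevel set | all |
| Unperturbed error | nonzero ultimate bound | exponential decay to zero if $\Delta=0$ |
| Persistent excitation | required | not required |
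| Bounded trajectory | assumed | proved |
| Interconnection condition | embedding margin and fast observer | $\kappa\le\kappa^*$, always attainable |
| Surge-speed sensor | required | not required |

Theorem 1 concerns a new controller and says nothing about the LPV law of [1]. It also uses two hypotheses absent from [1], namely Assumption 2 and an inverse family. Both have been verified above for the standard hull and slowly accelerating cruise references. Body-lift terms are covered only if Assumption 2 survives them.

The thresholds are not optimised, and no simulation or experiment is reported. A restriction such as $\mathcal X_0$ in Corollary 2 is unavoidable, because bounded fins cannot arrest a positive pitch rate arbitrarily close to $\theta=\pi/2$.

## 6. Conclusion

Feeding the position error into the current index of an inverse family gives global exponential output-feedback tracking for hulls satisfying Assumption 2. The result needs unconstrained inputs and a small position gain, but no excitation. For the standard hull in slowly accelerating cruise, the family exists, and the slower unstable zero governs the cost of finite preview. Uncertain hydrodynamic coefficients and roll dynamics remain to be treated.

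## Appendix A. Deferred proofs

### Proof of Lemma 2

*Step 1: actuated channels.* Take $\eta_0\le1$ and put $\varepsilon=|e_o|+\eta$. By (I2) and (7), $\dot\varphi^*=\beta^*+O(\varepsilon)$ and $\dot\beta^*=\Omega^*+O(\varepsilon)$. Since $\dot\beta=\sec\theta\,(\dot\omega+q\omega\tan\theta)$, the law (5) gives

$$
\begin{aligned}
\dot e_u&=-ke_u+O(\varepsilon),\qquad \dot{\tilde\varphi}=-k\tilde\varphi+z+O(\varepsilon),\\
\dot z&=-kN^2z+\sec\theta\,[f_2(\mathbf v,\omega,\theta)-f_2(\hat{\mathbf v},\omega,\theta)+d_2]+O(\varepsilon).
\end{aligned}
$$

By (H3) and $|\mathbf v|\le|\hat{\mathbf v}|+\varepsilon$, the forcing in the last equation is at most $CN(\varepsilon+\varepsilon^2)$. Young's inequality and $N\ge1$ give

$$\tfrac{d}{dt}|z|^2\le-k|z|^2+C(\varepsilon^2+\varepsilon^4).$$

So a weighted sum $W_a$ of $e_u^2$, $|\tilde\varphi|^2$ and $|z|^2$ satisfies

$$\dot W_a\le-|e_a|^2+C(\varepsilon^2+\varepsilon^4).\tag{14}$$

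Lemma 1 gives $\varepsilon\le C(\rho e^{-\lambda t}+\eta_0)$. Therefore

$$\Sigma(t):=|e_o|+|e_a|\le C(\rho+\rho^2)e^{-\lambda t}+C\eta_0 .\tag{15}$$

No bound on sway or heave has been used so far.

*Step 2: unactuated channels.* Add and subtract $h(\varpi^*,u,\omega,\theta)$ in $\dot{\tilde\varpi}$. Since $u^*\ge0$, we have $\max\{-u,0\}\le|u-u^*|$. Then (H2), (6) and (7) give

$$\tfrac12\tfrac{d}{dt}|\tilde\varpi|^2\le(-\lambda_0+C_1\Sigma)|\tilde\varpi|^2+|\tilde\varpi|\,\big(L_h(\Sigma)\Sigma+C\eta\big),\tag{16}$$

where the nondecreasing function $L_h$ comes from the local Lipschitz constants of $h$.

Let $\Sigma_0=\min\{1,\lambda_0/(2C_1)\}$. Choose $\eta_0$ so that the last term of (15) is at most $\Sigma_0/2$. Then $\Sigma\le\Sigma_0$ after a time $t_1(\rho)$, and $t_1(\rho)=0$ for small $\rho$. On $[0,t_1]$, (15), (16) and Gronwall's inequality bound $E$ in terms of $\rho$.

*Step 3: composite function.* For $t\ge t_1$ we have $\varepsilon^4\le4\varepsilon^2$ and

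$$\tfrac{d}{dt}|\tilde\varpi|^2\le-\tfrac{\lambda_0}2|\tilde\varpi|^2+C(\Sigma^2+\eta^2).$$

Combine this with (14) and Lemma 1, giving successively larger weights to $|\tilde\varpi|^2$, $W_a$ and $W_o$. The sum $W_i$ satisfies (8), which bounds $E$ for $t\ge t_1$. ∎

### Proof of Theorem 1

Take $\kappa\le1$ throughout.

*Step 1: the command is admissible.* By (4), $|s|\le\bar s$ for all time. Hence $b\in\mathcal B$ and $|\dot s|\le2\kappa\bar s$. Also $|\dot b|\le k_o^2(|e_o|+\delta)+|\dot s|$.

Split an increment of $x^*(t,b(t))$ into a change of $t$ at frozen $b$ and a change of $b$. By (I3) and the continuity of $F(x^*)+B\tau^*$,

$$|\dot x^*-F(x^*)-B\tau^*|\le\Delta+L|\dot b|\qquad\text{a.e.}$$

Thus (7) holds with $\eta=\delta+|\dot s|$, provided $\delta^*+2\kappa^*\bar s\le\eta_0$.

By Lemma 2, $E$ is bounded. Hence $\nu,\hat{\mathbf v},\hat c,\tau$ and $\operatorname{artanh}\sin\theta$ are bounded, while $p,\hat p,\psi$ grow at most linearly. This proves (a). If $|E(0)|\le\rho_0$, then (8) holds from $t=0$ and gives $|E|\le C(|E(0)|+\delta+\kappa)$. This proves (c).

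*Step 2: position loop.* By (I1), (6) and $|c-\operatorname{sat}_{\bar c}\hat c|\le|\tilde c|$,

$$\dot p_e=(R\mathbf v-R^*\mathbf v^*)+c-b=-s+O(|E|).\tag{17}$$

Put $\sigma=\operatorname{sat}_{\bar s}(\kappa p_e/4)$, $\tilde s=s-\sigma$ and

$$H=\int_0^{|p_e|}\min\{\kappa\rho/4,\bar s\}\,d\rho ,$$

so that $\nabla H=\sigma$. We have $|\dot s+\kappa\tilde s|\le\kappa^2\delta/4$ and $|\dot\sigma|\le\frac\kappa4(|\sigma|+|\tilde s|+C|E|)$. Therefore

$$
\begin{aligned}
\frac{d}{dt}\Big(H+\frac{|\tilde s|^2}\kappa\Big)
&\le-|\sigma|^2+\tfrac32|\sigma||\tilde s|-\tfrac32|\tilde s|^2+C(|\sigma|+|\tilde s|)(|E|+\delta)\\
&\le-\tfrac14(|\sigma|^2+|\tilde s|^2)+C_2(|E|^2+\delta^2),
\end{aligned}
$$

where we used $\frac32|\sigma||\tilde s|\le\frac12|\sigma|^2+\frac98|\tilde s|^2$.

*Step 3: interconnection.* Let $W=H+|\tilde s|^2/\kappa+(C_2+1)W_i$. Since $\eta\le2\delta+\kappa|\tilde s|$, inequality (8) gives, for $t\ge t_1$,

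$$\dot W\le-\tfrac14|\sigma|^2-(\tfrac14-C_3\kappa^2)|\tilde s|^2-|E|^2+C_4\delta^2 .$$

Choose $\kappa^*$ with $C_3(\kappa^*)^2\le1/8$. At each instant either $|\sigma|=\bar s$ or $\kappa H=2|\sigma|^2$. In both cases, for some $\lambda_1>0$ independent of $\kappa$,

$$\dot W\le-\lambda_1\min\{\kappa W,1\}+C_4\delta^2 .\tag{18}$$

Since $\frac12|p_e||\sigma|\le H\le\kappa|p_e|^2/8$, we also have

$$\kappa W\le C|\xi|^2,\qquad \kappa|\xi|\le C\big(\sqrt{\kappa W}+\kappa W\big).\tag{19}$$

*Step 4: the estimate.* Require $C_4(\delta^*)^2\le\lambda_1/2$. By Lemma 2 and (17), $|\xi|$ is bounded on $[0,t_1]$ by a nondecreasing function of $|\xi(0)|$. After $t_1$, (18) makes $W$ decrease at rate at least $\lambda_1/2$ until the first time $t_2\ge t_1$ at which $\kappa W\le1$. Hence $t_2$ and $\sup_{[0,t_2]}|\xi|$ are also bounded in terms of $|\xi(0)|$ and $\kappa$.

For $t\ge t_2$ the inequality $\kappa W\le1$ persists, and (18) and (19) give

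$$|\xi(t)|\le\frac C\kappa\Big(\sqrt{\kappa W(t_2)}\;e^{-\lambda_1\kappa(t-t_2)/2}+\delta\Big).$$

If $|\xi(0)|$ is below a fixed positive threshold, then $t_1=t_2=0$, and this is (9) with $\Gamma=C/\kappa$. Above the threshold, the bounds on $t_2$ and on the transient can be absorbed into $\Gamma(|\xi(0)|)\,|\xi(0)|$. This proves (b). ∎

### A comparison lemma

The following is a standard dichotomy estimate; compare [16].

**Lemma 3.** Let $\Lambda(t)$, $t\in\mathbb R$, be bounded, continuous and diagonal. Suppose each diagonal entry is either always at most $-\lambda_s<0$ or always at least $\zeta_0>0$. Put

$$(\mathcal Tj)(t)=\int_{-\infty}^te^{-\lambda_s(t-t')}j(t')\,dt'+\int_t^\infty e^{-\zeta_0(t'-t)}j(t')\,dt' .$$

(a) For bounded measurable $Q$, the equation $\dot Z=\Lambda Z+Q$ has a unique bounded solution, and $|Z|\le\mathcal T|Q|$.

(b) For $0\le\zeta<\zeta_0$ there is $\varepsilon_\zeta>0$, depending only on $\lambda_s,\zeta_0,\zeta$, with the following property. Let $\Xi>0$ be locally Lipschitz with $-\lambda_s/2\le\dot\Xi/\Xi\le\zeta$. If $Z$ and $j\ge0$ are bounded, $|\dot Z-\Lambda Z|\le\varepsilon_\zeta|Z|+j$ and $\mathcal Tj\le\Xi$, then $|Z|\le2\Xi$.

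*Proof.* For (a), integrate the stable components from $-\infty$ and the unstable ones from $+\infty$.

For (b), let $1/\varepsilon_\zeta=4/\lambda_s+2/(\zeta_0-\zeta)$. Then $\varepsilon_\zeta\mathcal T\Xi\le\Xi/2$ and $\varepsilon_\zeta\mathcal T1\le1/2$. Iterating $|Z|\le\Xi+\varepsilon_\zeta\mathcal T|Z|$ gives $|Z|\le2\Xi+2^{-i}\sup|Z|$ for every $i$. ∎

### Proof of Theorem 2

*Step 1: a bounded solution.* Let $V:\mathbb R\to\mathcal K$ be Lipschitz with $|\dot V|\le a\le1$, and put $A=\dot V$. For $Y=X-X_0(V)$, equation (11) reads

$$\dot Y=\mathcal A(V)Y+Q(Y,V,A),$$

independently of the branch of $\chi$. Both (11) and $X_0$ are $C^{1,1}$. So, on a small ball $|Y|\le\rho$, the right side is Lipschitz in $(V,A)$, $|Q(0,V,A)|\le Ca$, and $Q$ has Lipschitz constant $C(\rho+a)$ in $Y$.

The two eigenvalues of each block of $\mathcal A(V)$ have opposite signs. Normalising the first entry of each block eigenvector to 1 gives a Lipschitz matrix $S(V)$, with bounded inverse, for which $\Lambda=S^{-1}\mathcal AS$ is diagonal. Lemma 3 applies with $\zeta_0=\min_{\mathcal K}\zeta(V)$.

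In the coordinates $Z=S^{-1}Y$, the extra term $-S^{-1}\dot SZ$ is linear with coefficient $O(a)$. By Lemma 3(a), the integral equation for $Z$ is a contraction on a ball $\sup|Z|\le Ca$ when $a$ is small. This gives a solution on $\mathbb R$ with $|Y|\le Ca$.

*Step 2: dependence on the data.* Let $Y'$ be the solution for data $(V',A')$. Then $Z=S(V)^{-1}(Y'-Y)$ satisfies

$$|\dot Z-\Lambda Z|\le Ca|Z|+C(|V'-V|+|A'-A|).$$

Reduce $a^*$ so that $Ca\le\varepsilon_\zeta$.

For $t_1\in[0,\infty]$, let $Y_{t_1,b}$ be the solution for the signal that equals $\dot p_d(t)-b$ on $[0,t_1]$ and is continued by constants outside. Lemma 3(b) with a constant weight gives

$$|Y_{t_1,b}-Y_{t_1,b'}|\le C|b-b'|.\tag{20}$$

For $t_1<t_2<\infty$, the corresponding data differ by at most $a(t_2-t_1)\mathbf 1_{[t_1,\infty)}+a\mathbf 1_{[t_1,t_2]}$. The weight $\Xi(t)=Ca(t_2-t_1)\min\{1,e^{-\zeta(t_1-t)}\}$ gives

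$$|Y_{t_2,b}(t)-Y_{t_1,b}(t)|\le Ca(t_2-t_1)\,e^{-\zeta(t_1-t)}\qquad(t\le t_1).\tag{21}$$

*Step 3: the family.* Choose a continuous branch of $\chi(\dot p_d(t)-b)$ on the convex set $[0,\infty)\times\mathcal B$. With $V=\dot p_d(t)-b$, define

$$X^*=X_0(V)+Y_{t+T,b}(t),\qquad \mathbf v^*=R^{*\top}V,\qquad \tau^*=\tau(X^*,V,\ddot p_d(t)).$$

These use the reference only up to $t+T$, satisfy (I1), and lie within $Ca$ of the trim. This gives (I2) for small $a$. Lipschitz dependence on $b$ follows from (20).

For $t'>t$, the increment $X^*(t',b)-X^*(t,b)$ is the sum of two terms. One is the increment over $[t,t']$ of the exact solution $X_0(V)+Y_{t'+T,b}$ of (11). The other is $Y_{t'+T,b}(t)-Y_{t+T,b}(t)$, which is at most $Ca(t'-t)e^{-\zeta T}$ by (21), and vanishes if $T=\infty$.

Hence $X^*$ is Lipschitz in $t$ and satisfies (11) up to an error $Cae^{-\zeta T}$. Differentiating $\mathbf v^*=R^{*\top}V$ gives (I3). ∎

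### Proof of Corollary 2

*Step 1: coasting.* Fix a small $\varepsilon>0$. Start the observer at $(0,y(0),0)$, hold $s=0$ during start-up, and apply $\tau=0$ on $[0,T_0]$. For $d=0$, the energy

$$\tfrac12(m_uu^2+m_vv^2+m_ww^2+I_qq^2+I_rr^2)+I_q\gamma(1-\cos\theta)$$

has derivative at most $-\lambda|\nu|^2$. By LaSalle's principle, $(\theta,\nu)=0$ is asymptotically stable and attracts every point of $\mathcal X_0$. The attraction is uniform by compactness.

Choose $T_0$ large and then $\delta$ small. Continuous dependence on $[0,T_0]$ and Lemma 1 give $|\theta|<\pi/2$ on that interval, and $|\theta|+|\nu|+|e_o|\le\varepsilon$ at $T_0$.

*Step 2: launching.* Apply (5) to a command that moves through steady motions in two stages, each of length $T_1$.

In the first stage, command level flight with heading $\psi(T_0)$ and input $(D_u(U)/g_u,0,0)$, with $U$ rising linearly from $0$ to $U_0$.

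In the second, command the trim whose parameters $(U,\vartheta,\chi)$ are a convex combination of $(U_0,0,\psi(T_0))$ and those of $\dot p_d(t)-b(t)$. The weight of the latter rises linearly from 0 to 1. Choose the branch of $\chi$ within $\pi$ of $\psi(T_0)$ at the start of this stage, and keep it afterwards.

The two parameter triples differ by at most $C(1+aT_1)$. Hence (7) holds in both stages with $\eta=\delta+a+1/T_1$, and Lemma 2 gives $|E|\le C(\varepsilon+\eta)$.

*Step 3: tracking.* Switch to the family of Theorem 2 and release $s$. The error $E$ jumps by $O(a)$, and Theorem 1(b),(c) apply from then on. At all times after $T_0$, the command $\tau^*$ is within $Ca$ of a fixed compact subset of $\mathcal U$, and

$$|\tau-\tau^*|\le C(\varepsilon+\delta+a+\kappa+1/T_1).$$

Taking these quantities small keeps $\tau$ in $\mathcal U$. ∎

### Proof of Theorem 3

Write $\zeta=\zeta(V)$ and $\varepsilon=\varepsilon_1ae^{-\zeta T}$. Suppose that, for every reference in the statement, the motion exists for all time and eventually satisfies (13).

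*Step 1: the unstable mode.* Let $\bar p=p-V_dt$ and $Y=(\theta-\theta_0,\ \psi-\chi,\ \varpi-\varpi_0)$. Then

$$\mathbf v=R^\top(V+\dot{\bar p}),\qquad r=(\varpi_1-v)/\ell_r,\qquad q=(w-\varpi_2)/\ell_q .$$

Near the trim, for any input, it follows that

$$\dot Y=\mathcal A_1Y+B_1\dot{\bar p}+O(|Y|^2+|\dot{\bar p}|^2).\tag{22}$$

For $\dot{\bar p}=0$ this is (11) in other coordinates, so $\mathcal A_1$ is similar to $\mathcal A(V)$. Let $l$ be a real left eigenvector of $\mathcal A_1$ for $\zeta$.

We claim that $l^\top B_1\ne0$. For fixed $Y$, the map $\dot{\bar p}\mapsto(u,q,r)$ is affine and invertible. Hence $\mathcal A_1=\mathcal A_0+B_1K$ for some $K$, where $\mathcal A_0$ is the linearisation with $(u,q,r)$ held fixed. The attitude rows of $\mathcal A_0$ vanish, and its remaining diagonal block is $\partial_\varpi h\prec0$. So $\zeta>0$ is not an eigenvalue of $\mathcal A_0$, which proves the claim.

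*Step 2: two references.* Take an admissible reference that equals $V_dt$ for $t\ge t'$, where $t'$ is so large that its motion satisfies (13) on $[t',\infty)$. Fix a smooth nonzero $\Phi\ge0$ supported in $[0,1]$ with $|\ddot\Phi|\le1$. For $t_0>t'+1$, form a second reference by adding

$$a\,\Phi(t-t_0-T)\,B_1^\top l/|B_1^\top l| .$$

The two motions coincide up to $t_0$. Suppose the second also satisfies (13) on $[t_0,\infty)$.

For both motions, $\ddot p_e$ is bounded on $[t',\infty)$ by a constant. Landau's inequality on a half-line, $\|\dot g\|_\infty^2\le4\|g\|_\infty\|\ddot g\|_\infty$, gives

$$|\dot{\bar p}|\le C\sqrt\varepsilon+a\mathbf 1_{[t_0+T,\,t_0+T+1]} .$$

Multiply $Y$ by a cutoff that vanishes before $t'$ and equals 1 after $t'+1$, and diagonalise $\mathcal A_1$. If $\rho_1$ is small, Lemma 3(b) applies to (22) with exponent $3\zeta/4$. It gives, for $t\ge t'+1$,

$$|Y(t)|\le C\Big(\sqrt\varepsilon+e^{-\lambda_s(t-t')/2}+a\min\{1,e^{-\frac34\zeta(t_0+T-t)}\}\Big).$$

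For all sufficiently large $t_0$, both motions therefore satisfy

$$\int_{t_0}^\infty e^{-\zeta(t-t_0)}\big(|Y|^2+|\dot{\bar p}|^2\big)\,dt\le C(\varepsilon+a^2e^{-\zeta T}).$$

Multiply (22) by $e^{-\zeta(t-t_0)}l^\top$, integrate over $[t_0,\infty)$, and subtract the identities for the two motions. Both $Y(t_0)$ and $\bar p(t_0)$ agree, so integration by parts gives

$$\Big|\zeta\int_{t_0}^\infty e^{-\zeta(t-t_0)}\,l^\top B_1\big(\bar p^{(2)}-\bar p^{(1)}\big)\,dt\Big|\le C(\varepsilon+a^2e^{-\zeta T}).$$

The difference $\bar p^{(2)}-\bar p^{(1)}$ is within $2\varepsilon$ of the added bump. Hence the left side is at least $\lambda ae^{-\zeta T}-C\varepsilon$, and so $\lambda\le C(\varepsilon_1+a)$. These constants do not depend on $a,T,t_0,\varepsilon_1$ or the controller, so the inequality fails for small $\varepsilon_1$ and $a_1$. The second motion must therefore violate (13) at some time $t\ge t_0$.

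*Step 3: iteration.* Start from $p_d=V_dt$ and apply Step 2 repeatedly. Choose each new $t_0$ after the previous bump and the previous violation. By the preview restriction, later bumps do not alter earlier violations. The limiting reference is admissible and violates (13) at arbitrarily large times, a contradiction. ∎
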